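# THE EXACT ASYMPTOTIC ITERATION COUNT OF TONE'S BARRIER FUNCTION ALGORITHM FOR $n+\sqrt n\le\rho\le1.05\,n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tone's algorithm (1989) sets the barrier parameter to the duality gap divided by $\rho=n+\nu\sqrt n$. For $n+\sqrt n\le\rho\le1.05n$, we determine its asymptotic rate on every linear program that satisfies his assumptions and has a nonzero right-hand side. The rate depends only on $n$, $\rho$ and the number $k$ of variables vanishing on the optimal face. For $\nu=1$, reaching gap $\varepsilon$ takes asymptotically $C\sqrt n\ln(1/\varepsilon)$ iterations as $\varepsilon\to0$. As $n\to\infty$, the smallest possible $C$ tends to $1$ and the largest to $1.7788\ldots$, and the proportion of primal steps becomes a devil's staircase in $k/n$. For bounded feasible regions and central starting points, the worst-case constant is uniform in the data.

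Keywords: Linear programming, barrier function, lower bound, convergence rate, Sturmian sequence

## 1. Introduction

Tone [15] combined the barrier line search of Roos and Vial [13] with the primal and dual steps of Ye [18], and proved an $O(\sqrt nL)$ iteration bound. For $\nu=1$, his proof allows about $25\sqrt n\ln(1/\varepsilon)$ iterations to reach gap $\varepsilon$. The line search is unrestricted and the parameter is adaptive, so one might expect the algorithm to be much faster on easy problems. We ask how many iterations it really takes.

Most known lower bounds concern specially constructed problems. (See Anstreicher [2], Powell [10], Todd and Ye [16], and Allamigeon, Benchimol, Gaubert and Joswig [1].) The closest is that of Bertsimas and Luo [3], who gave examples on which several potential reduction algorithms need $\Omega(\sqrt nL)$ iterations even with line searches.

Results covering all problems are known for other methods. Nesterov and Todd [9] bounded from below the number of short primal-dual steps. The curvature integral of Sonnevend, Stoer and Zhao [14] describes predictor-corrector methods in narrow neighborhoods (see also Monteiro and Tsuchiya [6]). Tsuchiya and Muramatsu [17] found the asymptotic rate of long-step affine scaling, and Bruin, Fokkink, Gu and Roos [4] studied a problem-independent approximation of primal-dual affine scaling. We know of no earlier determination of the exact rate, on all problems, of an algorithm that switches between primal and dual steps by a centering test.

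We carry this out for Tone's algorithm when $n+\sqrt n\le\rho\le1.05n$, with no nondegeneracy assumption. Theorem 1 shows that a map of an interval governs the long-run behavior, and gives matching asymptotic lower and upper bounds on each problem. Theorem 2 evaluates the rate for large $n$. For $\nu=1$, letting $\varepsilon\to0$ and then $n\to\infty$, the constant $25$ can be improved to $1.7788\ldots$ and no further, and no problem has a constant below $1$.

The interval maps that arise are of a known kind. Their theory goes back to Morse and Hedlund [7] and Rhodes and Thompson [11]. Laurent and Nogueira [5] treat the affine case, including staircases and series expansions. We prove the facts we need, since we must allow ties and vary several coefficients together. What is new is the reduction of the algorithm to such a map, and the resulting complexity.

## 2. Problem and Barrier Functions

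Consider the pair

$$\langle P\rangle\ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad \langle D\rangle\ \max\{b^Ty: s=c-A^Ty\ge0\},$$

where $A$ is $m\times n$. We assume that

(1) both problems have interior feasible solutions,

(2) $A$ has full row rank,

(3) $c^Tx$ is nonconstant on the feasible region, and

(4) $b\ne0$.

The first three are Tone's assumptions. If (4) fails, $x=0$ is optimal.

Products and quotients of vectors are componentwise. The vector of ones is $e$, the indicator of an index set $N$ is $e_N$, and $\xi_N=e_N\xi$. The orthogonal projection onto a subspace $W$ is $\Pi_W$.

The barrier function $f(x,\mu)=c^Tx/\mu-\sum_j\ln x_j$ has a feasible minimizer $x(\mu)$, with dual solution $(y(\mu),s(\mu))$ satisfying $x(\mu)s(\mu)=\mu e$. Under (1), the pair $(x(\mu),s(\mu))$ converges to a strictly complementary optimal pair as $\mu\to0$ [12]. Let $k^*$ be the number of variables that vanish at every optimal $x$. By (3) and (4), $1\le k^*\le n-1$.

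Put

$$W(\mu)=x(\mu)^{-1}\ker A,\qquad k(\mu)=\frac{d}{d\mu}c^Tx(\mu).$$

Differentiating $x(\mu)s(\mu)=\mu e$ gives $\mu x'/x=\Pi_{W(\mu)}e$. Hence

$$k(\mu)=\|\Pi_{W(\mu)}e\|^2,\qquad \frac{d}{d\mu}b^Ty(\mu)=k(\mu)-n. \tag{2.1}$$

If the primal feasible region is bounded, $W(\mu)$ contains no positive vector. Then $\|e-\Pi_{W(\mu)}e\|\ge1$, so $k(\mu)\le n-1$.

For an interior feasible pair $(x,s)$, define

$$g=x^Ts,\qquad H=n\ln(g/n)-\sum_j\ln(x_js_j)\ge0.$$

The pair is central exactly when $H=0$. With $q=\rho-n=\nu\sqrt n$, the primal-dual potential function is $q\ln g+H$, up to a constant.

Let $\varphi(t)=t-\ln(1+t)$ and $F(\xi)=\sum_j\varphi(\xi_j-1)$. Then $f(x,\mu)-f(x(\mu),\mu)=F(x/x(\mu))$. Since $x-x(\mu)$ is orthogonal to $s-s(\mu)$, for $\mu=g/\rho$ we have

$$F(x/x(\mu))+F(s/s(\mu))=q-n\ln(\rho/n)+H. \tag{2.2}$$

## 3. Algorithm and Complexity

**[Algorithm A]** (Tone [15])

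Fix $\nu\ge1$ and $\alpha=0.4$. At an interior feasible pair $(x,s)$, compute

$$\mu=g/\rho,\qquad p=\Pi_{x^{-1}\ker A}\,(xc/\mu-e).$$

If $\|p\|\ge\alpha$, take the *primal step*: replace $x$ by the minimizer of $f(\cdot,\mu)$ among the positive points $x(e-\beta p)$, $\beta\ge0$.

Otherwise take the *dual step*: replace $s$ by $\mu(e+p)/x$.

A subscript $t$ denotes the iteration. Put $\sigma_t=1$ for a primal step and $\sigma_t=0$ for a dual step, and let $r_t=g_{t+1}/g_t$. Let $K(\varepsilon)$ be the first $t$ with $g_t<\varepsilon$.

We use two known facts. First, by [15, Lemmas 2–4 and the proof of Theorem 1],

$$q\ln g_{t+1}+H_{t+1}\le q\ln g_t+H_t-0.04. \tag{3.1}$$

Second, $\|p\|$ is the Newton decrement of $f$, so for $\xi=x/x(\mu)$ we have [8, Theorems 4.1.12 and 4.1.13]

$$\varphi(\|p\|)\le F(\xi),\qquad\text{and}\qquad F(\xi)\le\varphi(-\|p\|)\ \text{ if }\|p\|<1. \tag{3.2}$$

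We now define the rate. A *switching system* consists of a number $a$ and increasing homeomorphisms onto their images, $P$ on $[a,D(a)]$ and $D$ on $[P(a),a]$, such that

$$P(a)<a<D(a),\qquad P(D(a))<D(P(a)). \tag{3.3}$$

Both maps must be strict contractions in some continuous monotone coordinate on $J=[P(a),D(a)]$. By (3.3), their images lie in $J$.

An *orbit* is a sequence $(v_t,\sigma_t)$ in $J\times\{0,1\}$ such that

- if $\sigma_t=1$, then $v_t\ge a$ and $v_{t+1}=P(v_t)$;
- if $\sigma_t=0$, then $v_t\le a$ and $v_{t+1}=D(v_t)$.

Either step is allowed when $v_t=a$.

**[Lemma 1]**

(i) In any two orbit segments of equal length, the numbers of primal steps differ by at most one.

(ii) There is exactly one stationary probability law on orbits indexed by $\mathbb Z$. Under it, $(\sigma_t)$ is distributed as $(\lfloor(t+1)\omega+U\rfloor-\lfloor t\omega+U\rfloor)$, where $\omega=\mathbb E\,\sigma_0$ and $U$ is uniform on $[0,1)$.

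Proof. See Appendix 1.

For $1\le k\le n-1$, consider

$$P(v)=\frac{\rho}{\rho-k(v-1)},\qquad D(v)=\frac{\rho v}{n+k(v-1)},\qquad a=1+\frac{\alpha}{\sqrt k}. \tag{3.4}$$

Attach to a step the ratio

$$r=\frac{\rho-k(v-1)}{\rho}\ \text{ if }\sigma=1,\qquad r=\frac{n+k(v-1)}{\rho}\ \text{ if }\sigma=0. \tag{3.5}$$

For $0<\tau<1$, consider also

$$P(\lambda)=\tau\lambda,\qquad D(\lambda)=\nu+(1-\tau)\lambda,\qquad a=\alpha/\sqrt\tau. \tag{3.6}$$

**[Lemma 2]**

Both (3.4) and (3.6) are switching systems. On orbits of (3.4) we have $v>1$, $\rho-kv\ge n-k$ and $n/\rho\le r<1$. Under the stationary law,

$$\Lambda_k:=\mathbb E[-\ln r]=\mathbb E[\sigma\ln v]=\mathbb E\Big[(1-\sigma)\ln\frac{\rho-kv}{n-k}\Big]. \tag{3.7}$$

Proof. See Appendix 2.

Let $\omega_k$ and $\omega(\tau)$ be the frequencies of primal steps in (3.4) and (3.6). For (3.6), put $V(\tau)=\mathbb E[\sigma\lambda]$. Set $\Lambda_0=\ln(\rho/n)$, so that $0<\Lambda_k\le\Lambda_0$. Let $\Lambda(\cdot)$ interpolate $\Lambda_0,\dots,\Lambda_{n-1}$ linearly and be constant on $[n-1,n]$.

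To connect these systems with Algorithm A, we remove the data by scaling. The representation of linear programs by subspaces is in the spirit of Zhao [19]. In the state $(W,\xi)=(W(\mu),x/x(\mu))$, we have $\xi\in e+W$ and

$$p=\Pi_{\xi^{-1}W}(\xi-e). \tag{3.8}$$

In a primal step, let $\tilde\xi$ minimize $F$ along $\xi(e-\beta p)$; then $r=1-e^T(\xi-\tilde\xi)/\rho$. In a dual step, let $\tilde\xi=\xi$; then $r=(n+e^Tp)/\rho$. The next state is

$$W^+=\zeta^{-1}W,\qquad \xi^+=\tilde\xi/\zeta,\qquad \zeta=x(r\mu)/x(\mu). \tag{3.9}$$

Here $\zeta$ minimizes $e^T\zeta/r-\sum_j\ln\zeta_j$ on $e+W$, so it is a continuous function $\zeta(W,r)$.

Call a run *$h$-regular* if $H_0\le h$ and $k(\mu)\le n-\frac12$ for $0<\mu\le\sup_t\mu_t$.

**[Lemma 3]**

There is a constant $C_0=C_0(n,\rho,h)$ with the following properties in every $h$-regular run. The ratios $r_t$ and all components of $\xi_t$ lie in $[1/C_0,C_0]$. At most $C_0$ consecutive steps are primal. Moreover, $g_{t+j}\le C_0\exp(-0.04j/q)\,g_t$.

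Proof. See Appendix 3.

Take a sequence of $h$-regular runs, possibly on different problems with the same $n$ and $\rho$, and lengths $T_i\to\infty$. In the $i$-th run, move the origin of time to a uniformly chosen point of $\{0,\dots,T_i-1\}$. The subspaces of $\mathbb R^n$ form a compact space. By Lemma 3, a subsequence therefore converges in distribution to a stationary process $(W_t,\xi_t,\sigma_t,r_t)_{t\in\mathbb Z}$, which we call a *limit process*. Along this subsequence, time averages of continuous functions converge to their expectations.

**[Lemma 4]**

For each problem, $k(\mu)\to k^*$ as $\mu\to0$. In a limit process, almost surely, $W_t=W$ is independent of $t$, and there is a partition $(B,N)$ of the indices with $k=|N|\le n-1$ such that

$$W=e_BW\oplus e_NW,\qquad e_N\in W,\qquad e_B\perp W,\qquad \zeta(W,r)=e_B+re_N\ \ (r>0). \tag{3.10}$$

Proof. See Appendix 4.

The next lemma is the main step.

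**[Lemma 5]**

Let $n+\sqrt n\le\rho\le1.05n$. The following hold almost surely in a limit process. If $k\ge1$, then $\xi_t=e_B+v_te_N$, where $(v_t,\sigma_t)$ is an orbit of (3.4), and $r_t$ is given by (3.5). If $k=0$, then $r_t\le n/\rho$.

Proof. See Appendix 5.

The last two lemmas describe (3.6). Let $\langle z\rangle$ be the distance from $z$ to the nearest integer.

**[Lemma 6]**

The function $\omega(\tau)$ is continuous and nondecreasing, with limits $0$ and $1$ at the ends of $(0,1)$. It takes each rational value in $(0,1)$ on an interval of positive length. With $\omega=\omega(\tau)$,

$$V(\tau)=\nu\sum_{j\ge1}\min\{\langle j\omega\rangle,\langle\omega\rangle\}\;\tau^{\lfloor j\omega\rfloor}(1-\tau)^{j-1-\lfloor j\omega\rfloor}. \tag{3.11}$$

Proof. See Appendix 6.

**[Lemma 7]**

Let $\gamma=0.355777\ldots$ be the root in $(0,1)$ of $2\gamma^4-2\gamma^2-5\gamma+2=0$. For $\nu=1$,

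$$\min_{0<\tau<1}V(\tau)=V(\gamma^2)=\frac1{5\gamma}=0.5621\ldots.$$

Proof. See Appendix 7.

**[Theorem 1]**

Let $n+\sqrt n\le\rho\le1.05n$, and consider problems satisfying (1)–(4).

(a) For every problem and every interior feasible starting pair,

$$\lim_{\varepsilon\to0}\frac{K(\varepsilon)}{\ln(1/\varepsilon)}=\frac1{\Lambda_{k^*}},$$

and the proportion of primal steps tends to $\omega_{k^*}$.

(b) For $h\ge0$ and $0<\eta<1$ there is $T_0=T_0(n,\rho,h,\eta)$ with the following property. If the primal feasible region is bounded, $H_0\le h$ and $T\ge T_0$, then

$$I_T:=\int_{\mu_T}^{\mu_0}\frac{d\mu}{\mu\,\Lambda(k(\mu))}\ \ge\ (1-\eta)T.$$

If also $k(\mu_t)\ge\frac12$ for all $t<T$, then $I_T\le(1+\eta)T$.

(c) Let $K_n(R)$ be the supremum of $K(g_0\exp(-R))$ over all problems with $n$ variables and bounded primal feasible region, and all central starting pairs. Then

$$\lim_{R\to\infty}\frac{K_n(R)}R=\max_{1\le k\le n-1}\frac1{\Lambda_k}.$$

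Proof.

(a) By (3.1), $\mu_t\to0$. Since $k(\mu)\to k^*\le n-1$, the run from a late enough iteration onward is $h$-regular for some $h$. Each of its limit processes has $k=k^*$. By Lemmas 5 and 1, each has $\mathbb E[-\ln r]=\Lambda_{k^*}$ and $\mathbb E\sigma=\omega_{k^*}$. The time averages therefore converge to these values. In particular $T^{-1}\ln(g_0/g_T)\to\Lambda_{k^*}$, which gives the limit for $K(\varepsilon)$.

(b) These runs are $h$-regular. If the assertion failed, we could form a limit process from counterexamples with $T\to\infty$.

By (2.1) and (3.9), the contribution of iteration $t$ to $I_T$ is a continuous function of $(W_t,r_t)$. Under (3.10), the subspace does not change with $\mu$, so this function equals $-\ln r_t/\Lambda_k$. Conditioning on $k$ preserves stationarity. By Lemmas 5 and 1, the conditional mean is $1$ for $k\ge1$ and at least $1$ for $k=0$. The additional hypothesis excludes $k=0$. This contradicts the choice of the counterexamples.

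(c) If $g_T\ge g_0\exp(-R)$, then $I_T\le R/\min_k\Lambda_k$, so (b) gives the upper bound. For the lower bound, apply (a) to $\min\{x_1+\dots+x_k: e^Tx=1,\ x\ge0\}$, which has $k^*=k$. Q.E.D.

**[Theorem 2]**

Let $n\to\infty$.

(a) If $\nu$ is fixed and $k/n\to\tau\in(0,1)$, then $\sqrt n\,\Lambda_k\to V(\tau)$ and $\omega_k\to\omega(\tau)$.

(b) If $\nu=1$, then

$$\min_{1\le k<n}\frac1{\sqrt n\,\Lambda_k}\to1,\qquad \max_{1\le k<n}\frac1{\sqrt n\,\Lambda_k}\to5\gamma=1.7788\ldots.$$

(c) If $\nu\to\infty$, $\rho=O(n)$ and $k/n\to\tau\in(0,1)$, then

$$\frac1{\Lambda_k}\sim\frac{\ln\nu}{\ln(\rho/k)\,\ln\big((\rho-k)/(n-k)\big)}.$$

Proof.

On $J$ we have

$$\frac k\rho\le\frac{P(v)-1}{v-1}=\frac{k}{\rho-k(v-1)}\le\frac kn,\qquad D(v)-1=\frac{q+(\rho-k)(v-1)}{n+k(v-1)}. \tag{3.12}$$

(a) In the coordinate $\lambda=\sqrt n(v-1)$, the threshold and the interval of (3.4) converge to those of (3.6), and the maps converge uniformly. Because ties are allowed, every weak limit of the stationary laws is supported on orbits of (3.6). The claim follows from uniqueness in Lemma 1 and from $\Lambda_k=\mathbb E[\sigma\ln v]$.

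(b) Always $\sqrt n\Lambda_k\le\sqrt n\Lambda_0\le1$. By (a) and Lemma 7, it remains to treat subsequences with $k/n\to0$ or $k/n\to1$.

The case $k/n\to0$: A dual step increases $\sqrt k(v-1)$ by at most $1.4\sqrt{k/n}$, and a primal step multiplies it by at most $k/n$. Its threshold is $\alpha$, so $\omega_k\to0$. Each dual step has $r\le(n+\alpha\sqrt k)/\rho$. Hence $\sqrt n\Lambda_k\to1$.

The case $k/n\to1$: The variable $\lambda$ stays bounded, and after a dual step $\lambda\ge1$. By (3.12), dual steps are isolated and the stretches of primal steps between them have lengths tending to infinity. The multiplier in (3.12) decreases along a stretch, so $\ln\lambda$ is concave in time there. The first value of $\lambda$ is at least $1$ and the last is at least $\alpha$. Its geometric mean, and hence its arithmetic mean, is at least $\sqrt\alpha$. Thus $\liminf\sqrt n\Lambda_k\ge\sqrt{0.4}>1/(5\gamma)$.

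(c) After a dual step, $v-1\sim\nu/\sqrt n$. During the following primal steps it decreases geometrically to the threshold $\alpha/\sqrt k$. The logarithm of each multiplier is $\ln(k/\rho)+O(v-1)$, and these errors have bounded sum. So consecutive dual steps are $\ln\nu/\ln(\rho/k)+O(1)$ iterations apart. At a dual step, $\rho-kv=n-k+q-O(\sqrt n)$. Now use the last expression in (3.7). Q.E.D.

## 4. Concluding Remarks

### 4.1 On the pattern of steps

The limiting pattern is periodic when $\omega$ is rational and Sturmian otherwise. For $\nu=1$ and $\tau=\frac12$, system (3.6) has the orbit $\frac87,\frac47,\frac27$, with steps primal, primal, dual. Thus $V(\frac12)=\frac47$. On large nondegenerate problems with $m=n/2$, the asymptotic count is therefore close to $\frac74\sqrt n\ln(1/\varepsilon)$, whatever the data.

### 4.2 On the stopping rule

Theorem 1 is asymptotic, and its proof gives no explicit $T_0$. Nevertheless, the worst constant is attained under Tone's stopping rule $g<2^{-L}$. Consider

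$$\min\{e_N^Tx:\ e_B^Tx=n-k,\ x\ge0\},\qquad |N|=k, \tag{4.1}$$

started at $x=s=e$. Here $x(\mu)=e_B+\mu e_N$ and $\xi_0=e_B+(\rho/n)e_N$, with $\rho/n\in J$. By Step 4 of Appendix 5, the run is an orbit of (3.4) from the first iteration, for every $\nu\ge1$.

Take $\nu=1$ and $k=\lfloor\gamma^2n\rfloor$. The argument for Theorem 2(a) also applies to time averages when $n$ and the length of the run both tend to infinity. Since the data length satisfies $L\ge n$, we obtain

$$K(2^{-L})=(1.7788\ldots+o(1))\sqrt n\,L\ln2.$$

### 4.3 On the choice of $\rho$

Tone [15, Section 4.3] suggested that $\rho=2(n+\nu\sqrt n)$ would give behavior similar to the method of Roos and Vial. The two differ by an unbounded factor. On (4.1) with $k=n/2$ and $\rho=2(n+\sqrt n)$, Theorem 2(c) gives $\Theta(\ln n)$ iterations for each halving of the gap. If $\mu$ is halved and then held fixed, one exact line search returns to the central path.

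We do not know how far the restriction $\rho\le1.05n$ in Theorem 1 can be relaxed. Together with $\nu\ge1$, it requires $n\ge400$.

### 4.4 On other primal steps

A weaker lower bound holds for finite runs, even if the primal step is replaced by any feasible move that does not increase $f(\cdot,\mu)$. Let $n+\sqrt n\le\rho\le1.05n$. Such a move has $H^+-H\le\rho(1-r)+n\ln r$. Maximizing over $r$ gives

$$-q\ln r+H^+-H\le2q+(n-q)\ln\frac{n-q}{n+q}\le2\nu^2.$$

A dual step also satisfies this bound, because $r\ge(n-\alpha\sqrt n)/\rho$ and $H^+\le0.16$ (Appendix 3). Summing, every such run on every problem satisfies

$$T\ge\frac{\sqrt n}{2\nu}\ln\frac{g_0}{g_T}-\frac{H_0}{2\nu^2}.$$

## Appendix

### Appendix 1. (Proof of Lemma 1)

(i) Compare two segments in step. Equal steps preserve the strict order of their points. If the points are distinct and the steps differ, the larger point takes $P$. By (3.3), whenever the steps differ, the point that took $P$ becomes strictly smaller than the other. Hence the two segments take turns in gaining a primal step, which proves (i).

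(ii) Limits of time averages along a forward orbit give a stationary law. For uniqueness, put $S_j=\sigma_0+\dots+\sigma_{j-1}$. Under any stationary law, $\mathbb ES_j=j\omega$. By (i), all such laws have the same $\omega$, and $S_j\in\{\lfloor j\omega\rfloor,\lfloor j\omega\rfloor+1\}$ almost surely.

The event $E_j$ that $S_j$ takes the larger value has probability $j\omega-\lfloor j\omega\rfloor$. These events are nested up to null sets, since otherwise some $S_j-S_i$ would take values differing by two. Their joint law is therefore determined, and $(S_j)$ is distributed as $(\lfloor j\omega+U\rfloor)$. Stationarity determines the law of the two-sided sequence $\sigma$. By contraction, the steps before time $t$ determine $v_t$. Q.E.D.

### Appendix 2. (Proof of Lemma 2)

For (3.6), both slopes lie in $(0,1)$. We have $D(a)>a$ because $\nu>\alpha\sqrt\tau$, and $D(P(a))-P(D(a))=(1-\tau)\nu>0$.

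For (3.4), put $z=\alpha\sqrt k<q$. Then $1<P(a)<a<D(a)$, and

$$\rho-kD(a)=\frac{\rho(n-k)}{n+z}>n-k.$$

This gives the stated bounds on $v$ and $r$.

In the decreasing coordinate $Y=\rho/v-k>0$, the maps become

$$P:\ Y\mapsto\frac{\rho Y}{Y+k},\qquad D:\ Y\mapsto\frac{(n-k)(Y+k)}\rho.$$

Their slopes in $\ln Y$ are $k/(Y+k)$ and $Y/(Y+k)$, so they are strict contractions on $J$. The $Y$-coordinates of $P(D(a))$ and $D(P(a))$ are $(n-k)\rho/(n+z)$ and $(n-k)(\rho-z)/\rho$. The first is larger, since $(n+z)(\rho-z)<\rho^2$. This proves (3.3).

Finally, with $G=\rho-kv$, each step satisfies

$$-\ln r=\ln\frac{v^+}{v}+\sigma\ln v=\ln\frac{G^+}{G}+(1-\sigma)\ln\frac G{n-k}.$$

Taking stationary expectations gives (3.7). Q.E.D.

### Appendix 3. (Proof of Lemma 3)

A dual step produces $xs=\mu(e+p)$, so $H^+\le\sum_j\varphi(p_j)\le\|p\|^2\le0.16$. Let $d$ be $0$ or a time immediately after a dual step. Then $H_d\le h':=\max\{h,0.16\}$.

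By (2.2), $s_d\ge\kappa\,s(\mu_d)$ for some $\kappa=\kappa(n,\rho,h)>0$. Let $x^*$ be optimal, and suppose the next $j$ steps are primal. The dual solution does not change, so (2.1) gives

$$g_{d+j}\ge s_d^Tx^*\ge\kappa\,s(\mu_d)^Tx^*=\kappa\int_0^{\mu_d}(n-k(\mu))\,d\mu\ge\frac{\kappa g_d}{2\rho}.$$

By (3.1),

$$0.04j+H_{d+j}\le h'+q\ln(2\rho/\kappa),\qquad g_{d+j}\le g_d\exp(h'/q).$$

These inequalities bound $j$ and all $H_t$, and they bound the ratios of primal steps above and below. The ratios of dual steps lie between $(n\pm\alpha\sqrt n)/\rho$. Equation (2.2) now bounds the components of $\xi_t$, and (3.1) gives the decay of the gap. Q.E.D.

### Appendix 4. (Proof of Lemma 4)

Take any problem satisfying (1), and let $N$ index the zero components of $\lim_{\mu\to0}x(\mu)$. By strict complementarity, $x(\mu)/(e_B+\mu e_N)$ tends to a positive vector.

The subspaces $(e_B+\mu^{-1}e_N)\ker A$ tend to $(\ker A\cap\mathbb R^B)\oplus e_N\ker A$. To see this, extend a basis of $\ker A\cap\mathbb R^B$ to one of $\ker A$, and multiply the added vectors by $\mu$. Thus $W(\mu)$ tends to a subspace $W=e_BW\oplus e_NW$. By continuity,

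$$\zeta(W,r)=\lim_{\mu\to0}x(r\mu)/x(\mu)=e_B+re_N.$$

For $r\ne1$, feasibility of this point gives $e_N\in W$, and optimality gives $e_B\perp W$. Hence (3.10) holds and $k(\mu)\to|N|$.

The scaled dual step is continuous, and so is the scaled primal step where $p\ne0$. A limit process therefore obeys (3.8) and (3.9), with $\|p\|\ge\alpha$ at primal steps and $\|p\|\le\alpha$ at dual steps. It also inherits the bounds of Lemma 3.

For $t\ge0$, $W_t$ is then the subspace $W(\mu)$ of the problem $\min\{e^Tx:x\in e+W_0,\ x\ge0\}$ at $\mu=r_0\cdots r_{t-1}$. This product tends to zero, so $W_t$ converges to a subspace satisfying (3.10). The distance from $W_t$ to $W_{t+1}$ thus tends to zero, while its distribution is independent of $t$. Hence $W_t$ is almost surely constant. Regularity gives $k\le n-\frac12$. Q.E.D.

### Appendix 5. (Proof of Lemma 5)

If $k=0$, then $\zeta=e$. Dual steps preserve $F(\xi)$ and primal steps strictly decrease it, so by stationarity all steps are dual. Since $\xi\perp\xi^{-1}W$, we have $p=-\Pi_{\xi^{-1}W}e$. Thus $e^Tp\le0$ and $r\le n/\rho$.

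Let $k\ge1$. We separate motion along the central ray from motion across it, an idea familiar from the analysis of affine scaling [17].

**Step 1. Decomposition.** Put

$$v=e_N^T\xi/k,\qquad \hat\xi=\xi_B+\xi_N/v.$$

By (3.10), $\hat\xi\in e+W$ and $\hat\xi^{-1}W=\xi^{-1}W$. This subspace splits along $(B,N)$, contains $e_N$ and is orthogonal to $\xi_B$.

Write the direction (3.8) at $\hat\xi$ as $\hat p=u+w$, with $u$ supported on $N$ and $w$ on $B$. Then $e^Tu=0$, $e^Tw=-\|w\|^2$ and $p=(v-1)e_N+vu+w$. Consequently,

$$\|p\|^2=k(v-1)^2+v^2\|u\|^2+\|w\|^2,\qquad e^Tp=k(v-1)-\|w\|^2, \tag{A1}$$

$$F(\xi)=k\varphi(v-1)+F(\hat\xi). \tag{A2}$$

The rescaling (3.9) divides $v$ by $r$ and leaves $\hat\xi$ unchanged.

Put $\delta=\|\hat p\|$ and $M=\max\{v,1/v\}$. We claim that every primal step starts with

$$\delta\le0.42,\qquad M(1+\delta)\le1.76,\qquad kv<\rho. \tag{A3}$$

**Step 2. A primal step following a dual step satisfies (A3).** Let $v_0$ be the value before the dual step. Then $v=v_0/r>v_0$, and $u,w$ are unchanged.

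As a function of $v$, the first expression in (A1) has its minimum at $k/(k+\|u\|^2)$, with value $k\|u\|^2/(k+\|u\|^2)+\|w\|^2$. Since $u=0$ when $k=1$, in all cases

$$\frac{\|u\|^2}{1+\|u\|^2/2}+\|w\|^2\le0.16.$$

Hence $\|u\|^2\le0.174$ and $\delta^2\le0.16(1+\|u\|^2/2)<0.42^2$. Also $\rho-kv=(n-k-\|w\|^2)/r>0$.

The same strictly convex quadratic is at most $\alpha^2$ at $v_0$ and at least $\alpha^2$ at $v>v_0$. Therefore

$$v>k/(k+\|u\|^2). \tag{A4}$$

Recall that $n\ge400$. There are three cases.

- If $v<1$, then (A4) gives $M\le1.174$, so $M(1+\delta)<1.67$.
- If $v_0<1\le v$, then $M\le\rho/(n-\alpha\sqrt n)\le1.05/0.98$, so $M(1+\delta)<1.53$.
- If $v_0\ge1$, then $(v_0-1)^2+\delta^2\le0.16$, so $v_0(1+\delta)\le(1+0.4/\sqrt2)^2<1.646$. Since $1/r\le\rho/(n-0.16)<1.051$, we get $M(1+\delta)<1.74$.

**Step 3. Under (A3), a primal step gives $\delta^+\le0.988\,\delta$ and preserves (A3).** Compare the exact line search with the trial step $\beta=1/v$. The trial point is

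$$\hat\xi(e-d),\qquad d=vu+w/v.$$

It is positive, since $\|d\|\le M\delta\le0.76$.

We bound its Newton decrement as in the quadratic convergence proof of Roos and Vial (see [12]). At any point $\xi$, the direction (3.8) is the shortest vector of the form $\xi z-e$ with $z\in e+W^\perp$. Use the $z$ for which $\hat\xi z=e+\hat p$. The decrement at the trial point is then at most $\|(e-d)(e+\hat p)-e\|$. This vector has components

$$u_j(1-v-vu_j)\quad(j\in N),\qquad w_j(1-1/v-w_j/v)\quad(j\in B),$$

so its norm is at most $(M-1+M\delta)\delta\le0.76\,\delta$.

Let $\tilde v=e_N^T\tilde\xi/k$. The line search does at least as well as the trial step, so (3.2) and (A2) give

$$k\varphi(\tilde v-1)+\varphi(\delta^+)\le\varphi(-0.76\,\delta)\le\varphi(-0.32)<0.066. \tag{A5}$$

For $0<t\le0.32$ we have $\varphi(-t)\le\varphi(1.3t)$. Indeed, after division by $t^2$ the left side increases and the right side decreases, and $\varphi(0.416)>0.068$. Thus $\delta^+\le1.3\cdot0.76\,\delta=0.988\,\delta$.

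For $z>0$ and $\theta>-1$,

$$\theta\ln z\le\varphi(z-1)+(1+\theta)\ln(1+\theta)-\theta.$$

Taking $\theta=\pm\frac14$ gives $|\ln z|\le4\varphi(z-1)+0.14$. By (A5),

$$|\ln\tilde v|+\ln(1+\delta^+)\le0.544<\ln1.76. \tag{A6}$$

Finally, $r=1-k(v-\tilde v)/\rho$ and $v^+=\tilde v/r$. Hence

$$\rho-kv^+=\frac{\rho-kv}r>0,\qquad v^+-v=\frac{(\rho-kv)(\tilde v-v)}{\rho r},\qquad v^+-\tilde v=\frac{k\tilde v(v-\tilde v)}{\rho r}.$$

So $v^+$ lies between $v$ and $\tilde v$. By (A3), (A6) and $\delta^+\le\delta$, we obtain $M^+(1+\delta^+)\le1.76$.

**Step 4. Conclusion.** Stretches of primal steps have bounded length by Lemma 3, so (A3) holds at every primal step. Stretches of dual steps also have bounded length, because each dual step multiplies $v$ by at least $\rho/(n+\alpha\sqrt n)>1$. Every time is therefore preceded by infinitely many contractions of $\delta$, and dual steps leave $\delta$ unchanged. Hence $\delta=0$, that is, $\xi=e_B+ve_N$.

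At such a point $p=(v-1)e_N$, and the line search reaches $\tilde\xi=e$ at $\beta=1/v$. This gives the maps (3.4) and the ratios (3.5). For $v>1$, comparing $\|p\|$ with $\alpha$ is the same as comparing $v$ with $a$.

At each switch from a dual to a primal step, (A4) gives $v>1$, so $a\le v\le D(a)$. Since $J$ is invariant, the whole sequence is an orbit. Q.E.D.

### Appendix 6. (Proof of Lemma 6)

**Continuity and limits.** A weak limit of stationary laws is a stationary law for the limiting parameter. Uniqueness therefore gives continuity.

In the coordinate $\ell=\sqrt\tau\lambda$, the threshold is $\alpha$ and the maps are

$$P_\tau(\ell)=\tau\ell,\qquad D_\tau(\ell)=\nu\sqrt\tau+(1-\tau)\ell.$$

As $\tau\to0$, a primal step sends $\ell$ near zero and a dual step adds at most $\nu\sqrt\tau$. Thus $\omega\to0$. As $\tau\to1$, a dual step gives $\ell\ge\sqrt\tau$, after which the number of primal steps tends to infinity. Thus $\omega\to1$.

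**Monotonicity.** Both maps have positive derivative in $\tau$ on their domains, because $\nu/(2\sqrt\tau)>\alpha$. For $\tau<\tau'$, start both systems at $\alpha$ with a primal step. We claim that afterwards the second system either has taken more primal steps, or has taken equally many and has the larger point.

The only case needing a check is when its lead drops from one to zero. Its new point is then at least $D_\tau(P_\tau(\alpha))$, while the other is at most $P_\tau(D_\tau(\alpha))$. So (3.3) proves the claim, and Lemma 1 gives $\omega(\tau')\ge\omega(\tau)$.

**Intervals of constancy.** If $\omega(\tau)\in(0,1)$ is rational, Lemma 1 supplies a periodic orbit. The two maps are injective with disjoint images, so a point determines all earlier steps. By periodicity it also determines the current step. Hence the orbit does not visit $\alpha$ at both a primal and a dual step.

Keep the periodic sequence of steps fixed and vary $\tau$. The periodic solution of the affine recursion is smooth in $\tau$. Its derivative is positive, since it satisfies a contracting recursion with positive coefficients and positive added terms. Increase $\tau$ slightly if no dual point equals $\alpha$, and otherwise decrease it slightly. All threshold inequalities survive. The points lie in $J$, since they do so at each switch from a dual to a primal step. Thus we still have an orbit, and $\omega$ is unchanged.

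**The series.** Expanding (3.6) into the past and using stationarity gives

$$V=\nu\sum_{j\ge1}\mathbb E\big[(1-\sigma_0)\sigma_j\,\tau^{S_j}(1-\tau)^{j-1-S_j}\big].$$

If $\sigma_0=0$ and $\sigma_j=1$, two windows of length $j$ contain $S_j$ and $S_j+1$ primal steps. So $S_j=\lfloor j\omega\rfloor$ almost surely on this event. By Lemma 1, its probability is the measure of an arc of length $\omega$ minus its translate by $j\omega$. This measure is $\min\{\langle j\omega\rangle,\langle\omega\rangle\}$. Q.E.D.

### Appendix 7. (Proof of Lemma 7)

Put $V^*=\alpha/(2\gamma)=1/(5\gamma)<0.563$. The equation for $\gamma$ is equivalent to

$$\alpha/\gamma=1+\alpha\gamma(1-\gamma^2). \tag{A7}$$

For $\tau=\gamma^2$, it says that $a,\tau a,a,\tau a,\dots$ is an orbit. Hence $V(\gamma^2)=a/2=V^*$.

For general $\tau$, divide an orbit into blocks of $i\ge1$ dual steps followed by $j\ge1$ primal steps. The blocks have bounded length, since neither map has a fixed point in its domain. By Lemma 1(i), $i=1$ or $j=1$.

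Let $\lambda_1$ be the value at the first primal step of a block, and let $Q=\lambda_1(1+\tau+\dots+\tau^{j-1})$. It suffices to prove $Q\ge V^*(i+j)$. We have

$$\lambda_1\ge D(P(a))=1+\alpha\sqrt\tau(1-\tau),\qquad \tau^{j-1}\lambda_1\ge\alpha/\sqrt\tau. \tag{A8}$$

The case $i\ge2$: The value after the first dual step lies in $[1,a]$, so $\sqrt\tau\le0.4$. Each further dual step adds $1-\tau\lambda\ge1-\alpha\sqrt\tau\ge0.84$. Thus $Q\ge1+0.84(i-1)\ge0.563(i+1)$.

The case $i=j=1$: If $\sqrt\tau\le\gamma$, then $Q\ge\alpha/\sqrt\tau\ge2V^*$. Otherwise, since the next step is dual, $\tau\le\tau\lambda_1\le a$, and so $\gamma<\sqrt\tau<0.74$. On $[\gamma,0.74]$, the concave function $z(1-z^2)$ is smallest at $\gamma$. Thus (A7) and (A8) give $Q\ge2V^*$.

The case $j\ge2$: By (A8), $Q$ is at least both

$$Q_1(\tau)=\alpha\sum_{l=0}^{j-1}\tau^{-l-1/2}\qquad\text{and}\qquad Q_2(\tau)=\sum_{l=0}^{j-1}\tau^l+\alpha\sqrt\tau(1-\tau^j).$$

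The function $Q_1$ decreases. The function $Q_2$ increases, since $Q_2'\ge(j-1-\alpha j)\tau^{j-2}$. Therefore $Q\ge\min\{Q_1(\theta),Q_2(\theta)\}$ for $\theta=1-1/j$. For small $j$ we obtain:

| $j$ | $Q_1(\theta)$ exceeds | $Q_2(\theta)$ exceeds | $0.563(j+1)$ |
|---|---|---|---|
| 2 | 1.697 | 1.712 | 1.689 |
| 3 | 2.32 | 2.34 | 2.252 |
| 4 | 2.99 | 2.97 | 2.815 |

For $j\ge5$, use $1-\theta^j>0.632$, $\theta^{1/2-j}>2.718$ and $\alpha\sqrt\theta>0.357$. They give $Q_1(\theta)>0.687j$ and $Q_2(\theta)>0.632(j+0.357)$. Both exceed $0.563(j+1)$. Q.E.D.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140-178.

[2] K. M. Anstreicher, "On the performance of Karmarkar's algorithm over a sequence of iterations," *SIAM Journal on Optimization* 1 (1991) 22-29.

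[3] D. Bertsimas and X. Luo, "On the worst case complexity of potential reduction algorithms for linear programming," *Mathematical Programming* 77 (1997) 321-333.

[4] H. Bruin, R. Fokkink, G. Gu and C. Roos, "On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization," arXiv:1409.6108 (2014).

[5] M. Laurent and A. Nogueira, "Dynamics of 2-interval piecewise affine maps and Hecke-Mahler series," arXiv:1907.08655 (2019).

[6] R. D. C. Monteiro and T. Tsuchiya, "A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms," *Mathematical Programming* 115 (2008) 105-149.

[7] M. Morse and G. A. Hedlund, "Symbolic dynamics II. Sturmian trajectories," *American Journal of Mathematics* 62 (1940) 1-42.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

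[9] Y. Nesterov and M. J. Todd, "On the Riemannian geometry defined by self-concordant barriers and interior-point methods," *Foundations of Computational Mathematics* 2 (2002) 333-361.

[10] M. J. D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993) 153-197.

[11] F. Rhodes and C. L. Thompson, "Rotation numbers for monotone functions on the circle," *Journal of the London Mathematical Society* 34 (1986) 360-368.

[12] C. Roos, T. Terlaky and J.-Ph. Vial, *Theory and Algorithms for Linear Optimization: An Interior Point Approach* (Wiley, Chichester, 1997).

[13] C. Roos and J.-Ph. Vial, "Long steps with the logarithmic penalty barrier function in linear programming," Report 89-44, Delft University of Technology, 1989.

[14] G. Sonnevend, J. Stoer and G. Zhao, "On the complexity of following the central path of linear programs by linear extrapolation II," *Mathematical Programming* 52 (1991) 527-553.

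[15] K. Tone, "An $O(\sqrt nL)$ iteration large-step logarithmic barrier function algorithm for linear programming," Report 89-B-5, Saitama University, 1989.

[16] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms," *Annals of Operations Research* 62 (1996) 233-252.

[17] T. Tsuchiya and M. Muramatsu, "Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems," *SIAM Journal on Optimization* 5 (1995) 525-551.

[18] Y. Ye, "An $O(n^3L)$ potential reduction algorithm for linear programming," *Mathematical Programming* 50 (1991) 239-258.

[19] G. Zhao, "Representing the space of linear programs as the Grassmann manifold," *Mathematical Programming* 121 (2010) 353-386.
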